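# Honest Credible Balls for Level Set Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian level set clustering expresses uncertainty through a credible ball of sub-partitions. Existing theory shows that the center of this ball is consistent, but does not address its coverage. We determine how small a valid ball can be. Suppose that $d\ge2$ and that coverage is required over an entire $s$-Hölder ball of densities, with no margin or stability condition. Over densities of smoothness $\beta\ge s$, $\beta>1$, whose gradient does not vanish at the chosen level, the optimal radius is of exact order

$$\max\Big\{n^{-\frac{\beta}{2\beta+d}},\ n^{-\frac{2s}{4s+d+1+(1-s)_+}}\Big\}.$$

One procedure attains this radius without knowing $\beta$. In contrast, pairs of clusterings that enclose the truth cannot adapt to $\beta$ at all. For $s<1$, the clusters can be polynomially harder to certify than the level set itself, because a thin random moat can detach part of a cluster without being detected. We also show that some priors attain the optimal radius with ordinary, uninflated credible balls. Their coverage is arbitrarily close to nominal, up to an arbitrarily small tolerance in the density level.

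## 1 Introduction

A principal reason to cluster data by Bayesian methods is that the answer comes with a statement of uncertainty. Buch, Dewaskar and Dunson (2024) brought this advantage to density-based clustering. Their method, `BALLET`, maps each posterior draw of the density $f$ to the grouping of the data by connected components of $\{f\ge\lambda\}$. It reports a Bayes estimate under a modified Binder loss, together with a credible ball in the sense of Wade and Ghahramani (2018). In their sky survey analysis, the ball is used to judge which catalogued galaxy clusters are real.

Such a judgment is justified only if the ball contains the true clustering with the stated probability. The obstacle is bias. Fine structure in $f$ that the data cannot resolve may move a cluster boundary or cut a cluster apart. A valid ball must allow for this, and a useful ball should still shrink quickly when $f$ is smooth.

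This article determines how far these two demands are compatible. As an illustration, take $d=2$, require validity over $s$-Hölder densities, and let the true density be very smooth. The smallest attainable sizes are as follows.

| | $s=1/2$ | $s=1$ | $s=2$ |
|---|---|---|---|
| Enclosing pair of clusterings (lower bound) | $n^{-1/6}$ | $n^{-1/4}$ | $n^{-1/3}$ |
| Ball for the clustering | $n^{-2/11}$ | $n^{-2/7}$ | $n^{-4/11}$ |
| Ball for the set of active points | $n^{-2/9}$ | $n^{-2/7}$ | $n^{-4/11}$ |

Reporting a ball therefore brings a polynomial gain. The first column also shows that connectivity has a statistical price of its own.

### 1.1 Contributions

The nearest Bayesian results are the consistency theorems of Buch et al. (2024), Bariletto and Walker (2026) and Li and Wade (2026), which rest on uniform convergence of the density. Estimation rates for level sets are given by Tsybakov (1997) and Rigollet and Vert (2009). Mason and Polonik (2009) prove a central limit theorem for the symmetric difference. Frequentist confidence regions for level sets and cluster trees control the error uniformly in space (Mammen and Polonik, 2013; Kim et al., 2016; Chen et al., 2017; Qiao and Polonik, 2019).

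For the density itself, pointwise intervals cannot adapt to smoothness (Low, 1997), while $L^2$ balls adapt over $[s,2s]$ (Robins and van der Vaart, 2006; Bull and Nickl, 2013). Coverage results for adaptive credible balls typically inflate the radius and exclude some truths (Szabó et al., 2015). We know of no earlier optimality theory for confidence balls of level set clusterings.

We prove matching upper and lower bounds on the radius, with no logarithmic gap (Theorems 2 and 3), and transfer them to credible balls (Theorem 4 and Corollary 5). The two main new tools are an inequality that dominates the discontinuous clustering loss by a quadratic functional (Lemma 1), and the moat construction of Section S4.2.

Several ideas are borrowed. Estimating a squared error by a split-sample $U$-statistic follows Robins and van der Vaart (2006). The second moment method for testing is classical (Ingster and Suslina, 2003). Our multiscale random surfaces are modeled on the unpredictable paths of Benjamini et al. (1998), which Arias-Castro et al. (2008) used in a detection problem. Obtaining coverage from a fixed point in the space of priors is due to Müller and Norets (2016). We add simultaneous control of the radius.

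## 2 Level Set Clusters and Credible Balls

### 2.1 Sub-partitions and their loss

The observations $x_1,\dots,x_n$ are independent draws from a density $f$ on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$, with $d\ge2$. This includes densities on $\mathbb R^d$ supported inside the unit cube. We write $P_n$ for the empirical measure and $|E|$ for volume.

Fix $\lambda>0$. For a continuous function $g$, the sub-partition $\psi(g)=\psi_\lambda(g)$ calls $x_i$ *active* if $g(x_i)\ge\lambda$, and groups the active points by the connected components of $\{g\ge\lambda\}$. We write $\mathbf C\preceq\mathbf C'$ if each cluster of $\mathbf C$ lies within a cluster of $\mathbf C'$.

Let $D_A(\mathbf C,\mathbf C')$ be the fraction of observations active in exactly one of the two sub-partitions. The rescaled IA-Binder loss of Buch et al. (2024), with their default weights, is

$$D(\mathbf C,\mathbf C')=D_A(\mathbf C,\mathbf C')+\binom n2^{-1}\#\{\text{pairs active in both and clustered together in exactly one}\}.$$

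They show that $D$ is a metric bounded by one. If $\mathbf C$ and $\mathbf C'$ agree on the observations outside a set $E$, then counting the pairs that involve $E$ gives

$$D(\mathbf C,\mathbf C')\le2P_n(E).\tag{1}$$

Given a prior on $f$, the `BALLET` estimate $\widehat{\mathbf C}$ is any minimizer of the posterior mean of $D\{\psi(f),\cdot\}$. The *credible ball* is the smallest closed $D$-ball around $\widehat{\mathbf C}$ that contains $\psi(f)$ with posterior probability at least $1-\alpha$. We fix $\alpha\in(0,1/2)$, and we work with the exact map $\psi$ rather than its graph surrogate.

### 2.2 Honesty and smoothness classes

Fix $s>0$, and let $\mathcal H$ be the set of densities with Hölder norm $\|f\|_{C^s}\le L$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

A data-dependent ball *covers $f$ with tolerance* $\xi\ge0$ if it contains some $\mathbf C$ with

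$$\psi_{\lambda+\xi}(f)\preceq\mathbf C\preceq\psi_{\lambda-\xi}(f).\tag{2}$$

It is *honest with tolerance $\xi$* if this has $P_f$-probability at least $1-\alpha$ for every $f\in\mathcal H$. Tolerance zero is ordinary coverage of $\psi(f)$. Under the mass decay and stability assumptions of Buch et al. (2024), the two ends of (2) coincide with probability $1-O(n\xi)$, so a tolerance $\xi\ll1/n$ is then immaterial.

Honesty is required even when $f$ is flat at level $\lambda$ or has clusters that merge there. Size is measured at better-behaved densities. Fix $M$ and an interval $[\beta_-,\beta_+]$ with $\beta_->1$ and $\beta_-\ge s$. For $\beta$ in this interval, let

$$\mathcal R_\beta=\big\{f\in\mathcal H:\ \|f\|_{C^\beta}\le M,\ \ |\nabla f|\ge1/M\text{ on }\{|f-\lambda|\le1/M\}\big\}.$$

We call $f_0\in\mathcal R_\beta$ *interior* if it takes the value $\lambda$ and satisfies both norm bounds and the gradient bound strictly. The relevant rates are

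$$\epsilon_n=n^{-\frac{2s}{4s+d+1+(1-s)_+}},\qquad \epsilon_n^A=n^{-\frac{2s}{4s+d+1-(1-s)_+}},\qquad r_n(\beta)=\max\{n^{-\frac\beta{2\beta+d}},\epsilon_n\}.$$

All statements concern sufficiently large $n$. Constants $c,C>0$ may change from line to line and depend only on the fixed parameters.

## 3 A Certificate for the Clustering Error

### 3.1 A quadratic bound on the loss

Fix $\gamma\in(1,\min\{2,\beta_-\})$. Call a function $g$ *regular* if $\|g\|_{C^\gamma}\le M'$ and $|\nabla g|\ge1/M'$ on $\{|g-\lambda|\le1/M'\}$. Here $M'$ is chosen so large that every function within $C^\gamma$-distance $1/M'$ of some $\mathcal R_\beta$ is regular.

For dyadic $h$, let $K_h$ be the projection onto periodized Daubechies scaling functions at scale $h$, with smoothness greater than $\beta_+$. We use the standard bounds (Giné and Nickl, 2016, Chapter 4)

$$|K_h(x,x')|\le Ch^{-d}\,1\{|x-x'|\le Ch\},\qquad \|K_hf-f\|_{C^{q}}\le Ch^{p-q}\|f\|_{C^p}\quad(0\le q<p\le\beta_+).\tag{3}$$

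Given a regular $g$ and $\epsilon\in(0,1/2)$, let $h\in(\epsilon^{1/s}/2,\epsilon^{1/s}]$ be dyadic, and put $W=\epsilon+|g-\lambda|$. Let $A_j$ average over dyadic cubes of side $\ell_j=2^jh$, and let $\Delta_j=A_j-A_{j+1}$. Define

$$Q_1=\int\frac{(K_hf-g)^2}{W^2},\qquad Q_2=1\{s<1\}\sum_{j\ge0:\ \ell_j<1}\frac{(1+j)^2}{\ell_j}\int\frac{\{\Delta_j(f-g)\}^2}{W}.$$

The first functional detects displacement of the cluster boundary. The second detects thin cuts.

**Lemma 1.** *Let $f\in\mathcal H$ and let $g$ be regular. Then*

$$|\{f\ge\lambda\}\triangle\{g\ge\lambda\}|\le C(\epsilon+Q_1).$$

*Moreover, there is a set $E=E(f,g)$ with $|E|\le C(\epsilon+Q_1+Q_2)$ such that, for any data, $\psi(f)$ and $\psi(g)$ agree on the observations outside $E$.*

The proof is in Section S2. It uses nothing about the shape of the level sets of $f$.

### 3.2 Estimating the bound

Split the sample into two halves. For each candidate $\epsilon\in\{2^j\epsilon_n:j\ge0\}$ with $\epsilon\le1/\log n$, proceed as follows.

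1. Let $b$ be the smallest dyadic number that is at least $\max\{n^{-1/(2\beta_-+d)},(n\epsilon^2)^{-1/d}\}$. Let $g_\epsilon$ be the projection estimator at scale $b$ from the first half, with its $b^{-d}$ coefficients rounded to multiples of $1/n$.

2. If $g_\epsilon$ is not regular, set $R_\epsilon=1$.

3. Otherwise take $g=g_\epsilon$, and write $Q=Q_1+Q_2=\|\int k(x)f(x)\,dx-v\|^2$ in a direct sum of $L^2$ spaces. The components of $k(x)$ are $K_h(\cdot,x)/W$ and, if $s<1$, the functions $(1+j)\Delta_j(\cdot,x)/\sqrt{\ell_jW}$. Those of $v$ are $g/W$ and, if $s<1$, the functions $(1+j)\Delta_jg/\sqrt{\ell_jW}$. Let $\widehat Q$ be the average of $\langle k(x_i)-v,k(x_{i'})-v\rangle$ over distinct pairs in the second half. Set $R_\epsilon=\epsilon+\max(\widehat Q,0)$.

Let $\hat\epsilon$ minimize $R_\epsilon$. The output is $\widetilde{\mathbf C}=\psi(g_{\hat\epsilon})$ and $\widehat R=\min(1,R_{\hat\epsilon})$.

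## 4 Coverage Theory

### 4.1 The optimal radius

The following two theorems, proved in Sections S3 and S4, identify $r_n(\beta)$ as the optimal radius.

**Theorem 2 (Upper bound).** *There is a constant $C_0$ such that*

$$\sup_{f\in\mathcal H}E_f\Big[\frac{D\{\widetilde{\mathbf C},\psi(f)\}}{\widehat R}\Big]\le C_0,\qquad \sup_{f\in\mathcal R_\beta}E_f\widehat R\le Cr_n(\beta)\quad\text{for all }\beta\in[\beta_-,\beta_+].$$

*In particular, the ball of radius $C_0\widehat R/\alpha$ around $\widetilde{\mathbf C}$ is honest with tolerance zero.*

**Theorem 3 (Lower bound).** *Let $f_0\in\mathcal R_\beta$ be interior and let $\eta>0$. There is $c>0$ such that the radius $r$ of any ball that is honest with tolerance $1/n$ satisfies*

$$P_{f_0}(r\ge c\,\epsilon_n)\ge1-2\alpha-\eta,\qquad \sup_{f\in\mathcal R_\beta}P_f\big(r\ge c\,n^{-\beta/(2\beta+d)}\big)\ge1-\alpha-\eta.$$

*Both theorems also hold with $(D,\epsilon_n)$ replaced throughout by $(D_A,\epsilon_n^A)$, omitting $Q_2$ from the procedure.*

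Thus an honest ball can shrink at the estimation rate $n^{-\beta/(2\beta+d)}$ if and only if

$$\beta\le\frac{2ds}{d+1+(1-s)_+}.\tag{4}$$

The floor $\epsilon_n$ applies at every interior density, however smooth.

When $s\ge1$, the alternatives in the lower bound have nonvanishing gradient near level $\lambda$, so assuming mass decay and stability does not lower the floor. When $s<1$, we have $\epsilon_n\gg\epsilon_n^A$. The gap is caused by densities whose clusters are unstable in $\lambda$, and which no test can distinguish from $f_0$.

### 4.2 Application to credible balls

Any credible ball can be repaired by enlarging its radius, if necessary, to $D(\widehat{\mathbf C},\widetilde{\mathbf C})+C_0\widehat R/\alpha$. The result is both credible and honest. On $\mathcal R_\beta$, this quantity is at most $D\{\widehat{\mathbf C},\psi(f)\}+O_P\{r_n(\beta)\}$. For suitable priors no repair is needed.

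**Theorem 4 (Optimal credible balls).** *For each $\eta>0$ there is a constant $C$ with the following property. For every large $n$ and every $\xi>0$, some finitely supported prior has an uninflated $(1-\alpha)$ credible ball, of radius $r$, such that*

$$\inf_{f\in\mathcal H}P_f(\text{the ball covers }f\text{ with tolerance }\xi)\ge1-\alpha-\eta,$$

$$\sup_{f\in\mathcal R_\beta}P_f\{r>Cr_n(\beta)\}\le\eta\quad\text{for all }\beta\in[\beta_-,\beta_+].$$

The constant does not depend on $\xi$, so one may take $\xi=e^{-n}$. In the other direction, a posterior that learns even one density too quickly is overconfident at others.

**Corollary 5.** *Suppose that, under an interior $f_0$, the posterior probability of $\{\|f-f_0\|_\infty>e_n\}$ tends to zero in probability. Multiply the credible radius by any $\Lambda_n\ge1$ with $\Lambda_ne_n=o(\epsilon_n)$. Then the infimum over $\mathcal H$ of the coverage probability tends to zero, even with tolerance $1/n$.*

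Both results are proved in Section S5. The corollary applies to any model with sup-norm rate $(\log n/n)^{\beta/(2\beta+d)}$ at an interior density for some $\beta$ violating (4). No logarithmic inflation restores its coverage.

### 4.3 Upper and lower bounds do not adapt

Buch et al. (2024) display a credible ball through a lower and an upper sub-partition. It is tempting to read such a pair as enclosing the truth. That stronger claim, which is also made by regions derived from confidence bands, costs a polynomial factor at smooth densities.

**Proposition 6.** *Suppose that $P_f\{\mathbf C_-\preceq\psi(f)\preceq\mathbf C_+\}\ge1-\alpha$ for all $f\in\mathcal H$. Then every interior $f_0$ satisfies*

$$E_{f_0}D(\mathbf C_-,\mathbf C_+)\ge c\,n^{-s/(2s+d)}.$$

This is polynomially larger than $r_n(\beta)$ whenever $\beta>s$.

## 5 Discussion

A credible ball for level set clusters can be both valid and rate-adaptive, and (4) gives the exact extent to which this is possible.

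Several questions remain. The priors in Theorem 4 come from a fixed point theorem and depend on $n$, $\alpha$ and $\lambda$. An explicit prior that works at all levels would better fit the aim of separating density modeling from clustering. The certificate of Section 3 is explicit, but we have not optimized its constants or studied it numerically. Finally, although coverage holds throughout $\mathcal H$, we have not determined the best radius when the true density has smoothness at most one, or when $\lambda$ approaches a level at which clusters merge.

---

# Supplementary Material

## S1 Geometry of regular functions

**Lemma S1.** *There are constants $\kappa,r_0>0$ such that every regular $g$ has the following properties.*

*(i) The band $\{|g-\lambda|\le\kappa\}$ is covered by at most $C$ boxes. In its own orthonormal coordinates $(y,z)$, each box is $Y\times[-r_0,r_0]$, where $Y\subset\mathbb R^{d-1}$ is a centered cube of fixed size. On the box, $\partial_zg\ge c$. On its top face $g>\lambda+\kappa$, and on its bottom face $g<\lambda-\kappa$.*

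*(ii) For $0<t\le\kappa$, two points of $\{g\ge\lambda+t\}$ that are connected in $\{g\ge\lambda-t\}$ are also connected in $\{g\ge\lambda+t\}$.*

*(iii) We have $\int W^{-1}\le C\log(1/\epsilon)$ and $\int W^{-2}\le C/\epsilon$. Over any ball of radius $\ell$, the integral of $W^{-2}$ is at most $C\ell^{d-1}\min(\epsilon^{-1},\ell\epsilon^{-2})$.*

**Proof.** Center a box at a point of $\{g=\lambda\}$, with the $z$-axis along the gradient. Hölder continuity of $\nabla g$ gives $\partial_zg\ge1/(2M')$ within a fixed distance $2r_0$. Taking $Y$ small relative to $r_0$, and then $\kappa$ small, gives the conditions on the faces. Every point of the band is within $C\kappa$ of $\{g=\lambda\}$. So for small $\kappa$, the boxes centered on a net of that set, of fixed mesh, cover the band. This proves (i).

Flowing along a smooth vector field close to $\nabla g$ retracts $\{g\ge\lambda-t\}$ onto $\{g\ge\lambda+t\}$, which gives (ii).

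Along each vertical segment of a box, the integrals of $W^{-1}$ and $W^{-2}$ are at most $C\log(1/\epsilon)$ and $C/\epsilon$. The segments meeting a ball of radius $\ell$ have base measure at most $C\ell^{d-1}$. Finally, $W\ge\kappa$ off the band and $W\ge\epsilon$ everywhere. This gives (iii). ∎

## S2 Proof of Lemma 1

Put $u=f-g$. By (3), $\|K_hf-f\|_\infty\le C\epsilon$, so Lemma S1(iii) gives

$$\int\frac{\epsilon^2+u^2}{W^2}\le C(\epsilon+Q_1).\tag{S1}$$

On $\{f\ge\lambda\}\triangle\{g\ge\lambda\}$ we have $W\le\epsilon+|u|$, so the integrand is at least $1/2$. This proves the first claim.

The function $u$ has bounded Hölder norm of order $\min(s,1)$. If $\|u\|_\infty>\kappa/2$, the left side of (S1) is therefore at least $c$, and we take $E=\mathcal X$. Assume from now on that $\|u\|_\infty\le\kappa/2$.

*The exceptional set.* For each vertical segment $\sigma=\{y\}\times[-r_0,r_0]$ of each box, let

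$$\tau(\sigma)=\max\{|g(x)-\lambda|:\ x\in\sigma,\ |u(x)|\ge|g(x)-\lambda|\}.$$

The set is nonempty because $\sigma$ crosses $\{g=\lambda\}$. Let $E$ be the union over all segments of $\{x\in\sigma:|g(x)-\lambda|\le\tau(\sigma)\}$. Then $E$ is closed, and

$$|E|\le C\sum_{\text{boxes}}\int_Y\tau\,dy.\tag{S2}$$

Off $E$ we have $|u|<|g-\lambda|$, so $f$ and $g$ agree on which points are active.

Call $\{g\ge\lambda+\kappa\}$ the *core*. An active point $x\notin E$ outside the core lies on some segment $\sigma$. Above $x$ on this segment, $g-\lambda>\tau(\sigma)$. The segment therefore joins $x$ to the core within $\{f\ge\lambda\}\cap\{g\ge\lambda\}$.

Both level sets lie between the core and $\{g\ge\lambda-\kappa\}$. By Lemma S1(ii), they induce the same connectivity on the core. Hence $\psi(f)$ and $\psi(g)$ agree off $E$.

*Its volume.* Consider a segment with $\tau=\tau(\sigma)\ge C_1\epsilon$, where $C_1$ is large, and let $x$ attain the maximum. Let $I$ be the dyadic cube containing $x$ with side $\ell\in(c_1\tau/2,c_1\tau]$. For small $c_1$, we have $\tau/2\le W\le2\tau$ on $I$. Write $\bar u_I$ for the average of $u$ over $I$.

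If $s\ge1$, then $u$ is Lipschitz, and $|\bar u_I|\ge\tau/2$ for small $c_1$.

If $s<1$, then $h\le\epsilon$. For large $C_1$, we have $\ell=\ell_J$ for some $J\ge0$, and $|u(x)-A_0u(x)|\le Ch^s\le\tau/2$. Thus

$$\tau/2\le|\bar u_I|+\sum_{j<J}|\Delta_ju(x)|.$$

Square this inequality, apply Cauchy–Schwarz with weights $(1+j)^2$, and divide by $\tau$. The function $\Delta_ju$ is constant on the dyadic cube $I_j\subset I$ of side $\ell_j$ containing $x$. In both cases we obtain

$$\tau\le C\ell^{1-d}\int_I\frac{u^2}{W^2}+C\,1\{s<1\}\sum_{j<J}\frac{(1+j)^2}{\ell_j^{d}}\int_{I_j}\frac{(\Delta_ju)^2}{W}.\tag{S3}$$

The cube $I$ belongs to the family of dyadic cubes on which the ratio of $W$ to the side length stays in $[1/(2c_1),4/c_1]$. Each point lies in at most four cubes of this family.

Enlarge the first term of (S3) to a sum over all cubes of the family that meet $\sigma$. Enlarge the second to a sum over all $j$ and all dyadic cubes of side $\ell_j$ that meet $\sigma$. A cube of side $\ell$ meets segments of base measure at most $C\ell^{d-1}$. Integrating over $y$ gives

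$$\int_Y\tau\,dy\le C\Big(\epsilon+\int\frac{u^2}{W^2}+Q_2\Big).$$

Together with (S1) and (S2), this completes the proof. ∎

## S3 Proof of Theorem 2

### S3.1 Variance of the certificate

Condition on a regular pilot $g=g_\epsilon$, so that $\widehat Q$ is unbiased for $Q$. Let $G(x,x')=\langle k(x),k(x')\rangle$. The operator norm is at most the Hilbert–Schmidt norm, so $\int\langle k(x),v'\rangle^2dx\le\|G\|_2\|v'\|^2$ for every $v'$. Since $f\le L$, Hoeffding's decomposition gives

$$\operatorname{Var}\widehat Q\le C\big(\|G\|_2^2/n^2+\|G\|_2\,Q/n\big).$$

Each summand of $G$ has the form $\int T(z,x)T(z,x')w(z)\,dz$, where $T$ obeys the kernel bound in (3) at some scale $\ell$. Its squared $L^2$ norm is

$$\iint w(z)w(z')\Big\{\int T(z,x)T(z',x)\,dx\Big\}^2dz\,dz'\le C\ell^{-2d}\iint_{|z-z'|\le C\ell}w(z)w(z')\,dz\,dz'.$$

For the part $G_1$ coming from $Q_1$, Lemma S1(iii) yields

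$$\|G_1\|_2^2\le Ch^{-d-1}\epsilon^{-1}\min(\epsilon^{-1},h\epsilon^{-2})\le C\epsilon^{-2-\{d+\min(s,1)\}/s}\le C(n\epsilon_n^A)^2\qquad(\epsilon\ge\epsilon_n^A).$$

For the part $G_2$, present when $s<1$, use

$$\iint_{|z-z'|\le C\ell}W(z)^{-1}W(z')^{-1}\,dz\,dz'\le C\ell^d\int W^{-2}.$$

This gives

$$\|G_2\|_2\le C\sum_j(1+j)^2\ell_j^{-1-d/2}\epsilon^{-1/2}\le C\epsilon^{-1/2-(d+2)/(2s)}\le Cn\epsilon_n\qquad(\epsilon\ge\epsilon_n).$$

Since $\epsilon_n^A\le\epsilon_n$, every candidate satisfies

$$\operatorname{Var}\widehat Q\le C(\epsilon_n^2+\epsilon_nQ).\tag{S4}$$

### S3.2 Validity

Fix $f\in\mathcal H$. Because of the rounding, $g_\epsilon$ takes values in a deterministic set whose log-cardinality is at most $Cb^{-d}\log n\le Cn\epsilon$.

By Chernoff's inequality and a union bound, with probability at least $1-1/n$,

$$P_n\{E(f,g)\}\le2L\,|E(f,g)|+C\epsilon$$

for every candidate $\epsilon$ and every possible regular value $g$ of $g_\epsilon$. On this event, (1) and Lemma 1 give

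$$\frac{D\{\widetilde{\mathbf C},\psi(f)\}}{\widehat R}\le C\Big(1+\max_\epsilon\frac{Q}{R_\epsilon}\Big),$$

where the maximum is over candidates with a regular pilot. Off the event, the ratio is at most $1/\epsilon_n\le n$.

For each such candidate,

$$Q/R_\epsilon\le2+(Q/\epsilon)\,1\{Q>\epsilon,\ \widehat Q<Q/2\}.$$

By (S4) and Chebyshev's inequality, the last term has conditional mean at most $C\epsilon_n/\epsilon$. These bounds are summable over the candidates, which proves the first inequality of the theorem. Honesty follows from Markov's inequality.

### S3.3 Size

Let $f\in\mathcal R_\beta$, and let $\epsilon$ be the smallest candidate that is at least $r_n(\beta)$. Then $b\le2n^{-1/(2\beta+d)}$, and

$$b^\beta+(nb^d)^{-1/2}\le C\min(\epsilon,b^{\beta_-}).$$

The errors of the rounded coefficients have fourth moments $O(n^{-2})$. By Bernstein's inequality, they are all $O(\sqrt{\log n/n})$ with probability at least $1-1/n$. By (3), the error $u=f-g_\epsilon$ therefore satisfies $E\,u(x)^4\le C\epsilon^4$ for every $x$. On the stated event it also satisfies

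$$\|u\|_\infty\le C\epsilon\sqrt{\log n},\qquad \|u\|_{C^\gamma}\le Cb^{\beta_--\gamma}\sqrt{\log n}\le n^{-c}.$$

On this event $g_\epsilon$ is regular. Since $(\Delta_ju)^2\le C\ell_j\|u\|_\infty\|\nabla u\|_\infty$, Lemma S1(iii) gives

$$Q_2\le C(\log n)^4\|u\|_\infty\|\nabla u\|_\infty\le\epsilon.$$

For $Q_1$, put $W_f=\epsilon+|f-\lambda|$, and note that $W_f\le W(1+|u|/\epsilon)$. Applying Lemma S1(iii) to $f$,

$$EQ_1\le C\int\frac{E\{(\epsilon^2+u^2)(1+|u|/\epsilon)^2\}}{W_f^2}\le C\epsilon^2\int W_f^{-2}\le C\epsilon.$$

By (S4), the conditional mean of $R_\epsilon$ is at most $C(\epsilon+Q)$. Since $\widehat R\le\min(1,R_\epsilon)$, we conclude that $E\widehat R\le C\epsilon+1/n\le Cr_n(\beta)$.

For $D_A$, the same proof applies with the symmetric difference in place of $E$, and with $G_1$ alone. ∎

## S4 Proofs of the lower bounds

Fix an interior $f_0$ and one of its boxes from Lemma S1. In this box, $\{f_0=\lambda\}$ is a Lipschitz graph $z=\Gamma(y)$, and

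$$c\le\frac{f_0(y,z)-\lambda}{z-\Gamma(y)}\le C.\tag{S5}$$

Below, $a\in(0,1)$ is a small fixed number. The constants in the constructions do not depend on it.

Let $p$ be a small random perturbation with $\int p=0$, supported where $f_0\ge\lambda/2$. Let $\bar P$ be the marginal law of a sample from $f=f_0+p$. If $p'$ is an independent copy of $p$, then

$$1+\chi^2(\bar P,P_{f_0})=E\Big(1+\int\frac{pp'}{f_0}\Big)^n\le E\exp\Big(n\int\frac{pp'}{f_0}\Big).\tag{S6}$$

**Lemma S2.** *For each $\eta>0$, there are $c_\eta>0$ and a random $f\in\mathcal H$ with the following properties.*

*(i) The total variation distance between $\bar P$ and $P_{f_0}$ is at most $\eta$.*

*(ii) With probability at least $1-\eta$ under the joint law of $f$ and the sample, $D(\mathbf C,\mathbf C_0)>2c_\eta\epsilon_n$ whenever $\mathbf C$ and $\mathbf C_0$ satisfy (2), with $\xi=1/n$, for $f$ and $f_0$ respectively.*

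*The same holds for $(D_A,\epsilon_n^A)$.*

### S4.1 Bumps: proof of Lemma S2 for $D_A$, and for $D$ when $s\ge1$

For small $h,t>0$, (S5) allows us to choose $J\asymp h^{-d}\max(h,t)$ disjoint balls of radius $h$, whose centers $z_j$ satisfy $f_0(z_j)-\lambda\in[t/3,t/2]$. The sets

$$F_j=B(z_j,h/4)\cap\{t/4\le f_0-\lambda\le3t/4\}$$

have volume at least $ch^{d-1}\min(h,t)\ge ct/J$.

Let $\varphi$ be smooth, supported in the unit ball and equal to one on $B(0,1/4)$, with $\int\varphi=0$. For $\omega\in\{-1,1\}^J$, put

$$f_\omega=f_0+t\sum_j\omega_j\varphi\{(\cdot-z_j)/h\}.\tag{S7}$$

On $F_j$ we have $\omega_j(f_\omega-\lambda)\ge t/4$.

Take $h=(\epsilon_n^A)^{1/s}$ and $t=ah^s$, and let $\omega$ be uniform. For small $a$, every $f_\omega$ lies in $\mathcal H$. Since $\cosh x\le e^{x^2/2}$, the right side of (S6) is at most

$$\exp(CJn^2t^4h^{2d})\le\exp(Ca^4).$$

This gives (i) for small $a$.

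With probability tending to one, the union of the $F_j$ with $\omega_j=-1$ contains at least $cnt$ observations. These are inactive in $\mathbf C$ and active in $\mathbf C_0$, which gives (ii) for $D_A$. If $s\ge1$, then $\epsilon_n=\epsilon_n^A$, and the claim for $D$ follows from $D\ge D_A$. ∎

### S4.2 Moats: proof of Lemma S2 for $D$ when $s<1$

Take $h=n^{-2/(3s+d+2)}$ and $t=ah^s=a\epsilon_n$. Then $h\ll t$ and $n^2t^3h^{d+2}=a^3$.

We dig a moat of width $h$ at distance of order $t$ inside the cluster. A random phase removes its mean, and a random surface hides its position.

*A random field.* Let $m=3^{d-1}$. Let $b_0:\mathbb R^{d-1}\to[0,1]$ be Lipschitz, equal to one on $[0,1]^{d-1}$ and supported in $(-1,2)^{d-1}$. With independent uniform $U_i\in[0,1]$, put

$$V(y)=\sum_{i\in\mathbb Z^{d-1}}U_i\,b_0(y-i).$$

Then $0\le V\le m$, and $V$ is $C$-Lipschitz. We use two further properties.

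- On unit cell $i$, the field equals $U_i$ plus a function of the other variables.
- The cells can be given $m$ colors, by residues modulo 3, so that the restrictions of $V$ to cells of one color are independent.

*The surface.* Fix an integer $k>(1-s)/s$. Let $q=\lfloor\{t/(2mh)\}^{1/k}\rfloor$ and $h_i=hq^i$. Then $q\to\infty$, $h_k\asymp t$ and $qt\to0$.

Let $V_0,\dots,V_k$ be independent copies of $V$. Let $\vartheta:Y\to[0,1]$ be Lipschitz, zero on $\partial Y$ and one on $Y/2$. Define

$$S(y)=\Gamma(y)+t\{8\vartheta(y)-4\}+\sum_{i=1}^kh_iV_i(y/h_i).$$

The last sum lies in $[0,t]$, and $S$ is $C$-Lipschitz.

*The perturbation.* Let $\chi=1_{[-m-2,m+2]}*1_{[-1/2,1/2]}$. This function is Lipschitz, equals one on $[-m-1,m+1]$, and satisfies $\int\chi(w)e^{2\pi\mathrm iw}dw=0$. With $w=\{z-S(y)\}/h$ and a large constant $B$, set

$$p(y,z)=Bt\,\min\{1,4\vartheta(y)\}\,\chi(w)\cos\big[2\pi\{w-V_0(y/h)\}\big]$$

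in the box, and $p=0$ elsewhere.

Every vertical integral of $p$ vanishes. Also $|p|\le Ct$, and $p$ is $(Ct/h)$-Lipschitz. Hence $\|p\|_{C^s}\le Ca$, and $f=f_0+p\in\mathcal H$ for small $a$.

*Proof of (ii).* Put $S^*(y)=S(y)+h\{V_0(y/h)+1/2\}$. On the graph of $S^*$ we have $p=-Bt\min(1,4\vartheta)$.

- Where $\vartheta\ge1/4$, we have $S^*\le\Gamma+6t$, so $f\le\lambda-t$ on the graph if $B$ is large.
- Where $\vartheta<1/4$, we have $S^*\le\Gamma-t/2$, so $f\le f_0\le\lambda-ct$ on the graph.

On the side walls and the bottom of the region $\Omega=\{y\in Y,\ -r_0\le z\le S^*(y)\}$, we have $p=0$ and $f_0\le\lambda-ct$. Thus $f\le\lambda-ct$ on all of $\partial\Omega$.

For a small constant $c_2$, consider the deterministic sets

$$F=\{y\in Y/2,\ t\le z-\Gamma(y)\le2t\},\qquad F'=\{y\in Y/2,\ r_0-c_2\le z\le r_0\}.$$

Both avoid the support of $p$, and they lie in one component of $\{f_0\ge\lambda+ct\}$. But $F$ is inside $\Omega$ and $F'$ is outside.

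Every pair of observations from $F\times F'$ is therefore active in both $\mathbf C$ and $\mathbf C_0$, together in $\mathbf C_0$ and apart in $\mathbf C$. With probability tending to one,

$$D(\mathbf C,\mathbf C_0)\ge P_n(F)P_n(F')\ge ct.$$

*Proof of (i).* Use primes for an independent copy of the construction. Put

$$Z_i(y)=\sum_{j>i}h_j(V_j-V_j')(y/h_j),$$

so that $Z_0=S-S'$ and $Z_k=0$. Let $N_i$ count the grid cells of side $h_i$ that meet $Y$ and on which $\min|Z_i|\le B_ih_i$, where $B_i=2m+5+im$.

First condition on $S$ and $p'$. Since $V_0(y/h)$ is uniform modulo one, $p$ has conditional mean zero at every point. Split $n\int pp'/f_0$ into its contributions from the columns above the cells of side $h$. Each contribution has mean zero, is bounded by $Cnt^2h^d$, and vanishes unless its cell is counted in $N_0$. Hölder's inequality over the $m$ colors, followed by Hoeffding's lemma, gives

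$$E\exp\Big(n\int\frac{pp'}{f_0}\Big)\le Ee^{\mu_0N_0},\qquad \mu_0=Cn^2t^4h^{2d}.$$

Next fix $1\le i\le k$, and condition on $Z_i$ and $V_i'$. For a cell $I$ of side $h_i$, let $N_{i-1}(I)\le q^{d-1}$ be the number of its subcells counted in $N_{i-1}$. Since $|Z_{i-1}-Z_i|\le mh_i$, this number is zero unless $I$ is counted in $N_i$.

A counted subcell has $|Z_{i-1}|\le Ch_{i-1}$ at its center, because $Z_{i-1}$ is $C$-Lipschitz. The uniform variable that $V_i$ attaches to $I$ spreads this value over an interval of length $h_i$. So each subcell is counted with probability at most $C/q$, and $N_{i-1}(I)$ has conditional mean at most $Cq^{d-2}$.

Apply Hölder's inequality over the colors again, and use $e^x\le1+2x$ on $[0,1]$. For some constant $C_*\ge1$,

$$E\big(e^{\mu N_{i-1}}\mid Z_i\big)\le\exp(C_*\mu q^{d-2}N_i)\qquad\text{whenever }0\le m\mu q^{d-1}\le1.\tag{S8}$$

Set $\mu_i=\mu_0(C_*q^{d-2})^i$. This sequence is nondecreasing, and

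$$\mu_k\le Cn^2t^4h^{2d}(t/h)^{d-2}=Ca^3t^{d-1}.$$

The condition in (S8) holds at every step, because $\mu_{i-1}q^{d-1}\le\mu_kq\le Ct^{d-1}q\to0$. Since $N_k\le Ct^{1-d}$, iterating (S8) gives

$$Ee^{\mu_0N_0}\le e^{\mu_kN_k}\le e^{Ca^3}.$$

By (S6), (i) holds for small $a$. ∎

### S4.3 Proof of Theorem 3

Let $\mathcal A$ be the event that the ball covers $f_0$ with tolerance $1/n$ and has radius $r<c_\eta\epsilon_n$. On the intersection of $\mathcal A$ with the event in Lemma S2(ii), the ball does not cover $f$. Honesty gives $\bar P(\mathcal A)\le\alpha+\eta$, so $P_{f_0}(\mathcal A)\le\alpha+2\eta$. Honesty at $f_0$ then gives

$$P_{f_0}(r<c_\eta\epsilon_n)\le2\alpha+2\eta.$$

This is the first claim, after renaming $\eta$.

For the second claim, use (S7) with $h=n^{-1/(2\beta+d)}$ and $t=ah^\beta$. For small $a$, every $f_\omega$ lies in $\mathcal R_\beta$. Also $J\asymp h^{1-d}\to\infty$.

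The Varshamov–Gilbert lemma gives at least $e^{cJ}$ sign vectors at mutual Hamming distance at least $J/8$. The corresponding sample laws have Kullback–Leibler divergence at most $Cnt^2h^dJ=Ca^2J$ from $P_{f_0}$. By Fano's inequality, for small $a$ no rule identifies $\omega$ with average probability above $\eta/2$.

Since $nt/J$ grows polynomially, with probability tending to one every $F_j$ contains at least $cnt/J$ observations. Any two of the sign vectors then prescribe different activity for at least $cnt$ observations. On this event, a ball that covers $f_\omega$, and whose radius is below a small multiple of $t$, identifies $\omega$: choose the activity pattern on $\bigcup_jF_j$ that is nearest to its center. By honesty, the average probability of such a small radius is at most $\alpha+\eta$.

Both arguments apply equally to $D_A$. ∎

### S4.4 Proof of Proposition 6

Take $h=n^{-1/(2s+d)}$ and $t=ah^s$ in Section S4.1, and let $f_j=f_0-t\varphi\{(\cdot-z_j)/h\}$. Fix $\eta<1-2\alpha$. For small $a$, each $f_j$ lies in $\mathcal H$, and by (S6) its sample law is within total variation distance $\eta$ of $P_{f_0}$.

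Under $f_j$, all observations in $F_j$ are inactive in $\mathbf C_-$ with probability at least $1-\alpha$. Under $f_0$, they are all active in $\mathbf C_+$ with probability at least $1-\alpha$. So under $f_0$, with probability at least $1-2\alpha-\eta-o(1)$, both statements hold and $P_n(F_j)\ge ct/J$. Summing over $j$ gives $E_{f_0}D_A(\mathbf C_-,\mathbf C_+)\ge ct$. ∎

## S5 Proofs for credible balls

### S5.1 Proof of Theorem 4

Fix a small $\zeta>0$. Choose a finite, linearly independent set $\Theta$ of strictly positive trigonometric polynomial densities, with $C^s$ norm at most $L+1$, such that every $f\in\mathcal H$ is within $\min(\xi,\zeta/n^2)$ of $\Theta$ in sup norm. To construct it, take Fejér means of a finite net of $\mathcal H$, mix them slightly with the uniform density, and add small cosines of distinct high frequencies.

The procedure of Section 3 does not involve $L$. So the first bound of Theorem 2 holds on $\Theta$, after enlarging $C_0$ to its value for $L+1$.

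Let $\mathcal P$ be the compact convex set of priors on $\Theta$ with all weights at least $\zeta/|\Theta|$. For $\pi\in\mathcal P$, let $\mathcal B_\pi$ be the credible ball and $r_\pi$ its radius. Define

$$\rho_\theta(\pi)=P_\theta\{\psi(\theta)\notin\mathcal B_\pi\}+\frac{\zeta\alpha}{C_0}\,E_\theta\big(r_\pi/\widehat R\big).$$

*The prior average is small.* The posterior probability of missing $\mathcal B_\pi$ is at most $\alpha$. By minimality of the radius, and then of the center,

$$\alpha r_\pi\le E_\pi\big[D\{\psi(\theta),\widehat{\mathbf C}\}\mid x_{1:n}\big]\le E_\pi\big[D\{\psi(\theta),\widetilde{\mathbf C}\}\mid x_{1:n}\big].$$

Divide by $\widehat R$, average over the data, and apply Theorem 2. This gives

$$\sum_\theta\pi_\theta\rho_\theta(\pi)\le\alpha+\zeta\qquad\text{for all }\pi\in\mathcal P.\tag{S9}$$

*Continuity.* The center and radius are determined by the signs of expressions

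$$\sum_\theta\pi_\theta c_\theta\prod_i\theta(x_i),$$

where the vector $c$ ranges over a finite set. Comparing two centers uses $c_\theta=D\{\psi(\theta),\mathbf C\}-D\{\psi(\theta),\mathbf C'\}$. Finding the radius uses $c_\theta\in\{-\alpha,1-\alpha\}$.

If $c\ne0$, the expression is a nonzero trigonometric polynomial in the data. Indeed, integrating out $x_2,\dots,x_n$ leaves a nontrivial linear combination of $\Theta$. Its zero set is therefore null.

Thus, for fixed $\pi$ and almost every sample, all these signs are constant on a neighborhood of $\pi$. Tied centers have $c=0$, so they give the same radius and the same coverage of each $\psi(\theta)$. By dominated convergence, $\rho=(\rho_\theta)$ is continuous on $\mathcal P$.

*The fixed point.* Apply Brouwer's theorem to the map sending $\pi$ to the Euclidean projection of $\pi+\rho(\pi)$ onto $\mathcal P$. At a fixed point $\pi$,

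$$\langle\pi',\rho(\pi)\rangle\le\langle\pi,\rho(\pi)\rangle\qquad\text{for all }\pi'\in\mathcal P.$$

Choose $\pi'$ with weight at least $1-\zeta$ on $\theta$. Then (S9) gives $\rho_\theta(\pi)\le(\alpha+\zeta)/(1-\zeta)$ for every $\theta\in\Theta$.

Now let $f\in\mathcal H$, and let $\theta$ be its approximant. Then $\psi(\theta)$ satisfies (2), and the two sample laws differ by at most $\zeta/n$ in total variation. For small $\zeta$, the coverage is therefore at least $1-\alpha-\eta$.

Since $r_\pi/\widehat R\le n$, we also have $E_f(r_\pi/\widehat R)\le C$, with $C$ independent of $n$ and $\xi$. Markov's inequality, applied to this bound and to the second bound of Theorem 2, gives the claim about the radius. ∎

### S5.2 Proof of Corollary 5

By Lemma S1 and (1), the condition $\|f-f_0\|_\infty\le e_n$ implies

$$D\{\psi(f),\psi(f_0)\}\le\delta_n:=2P_n\{|f_0-\lambda|\le e_n\}=O_P(e_n).$$

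With $P_{f_0}$-probability tending to one, such $f$ have posterior mass at least $\max(3/4,1-\alpha)$.

Write $\delta=D\{\widehat{\mathbf C},\psi(f_0)\}$. By the triangle inequality, the posterior risk of $\widehat{\mathbf C}$ exceeds that of $\psi(f_0)$ by at least $\frac34(\delta-2\delta_n)-\frac14\delta$. This cannot be positive, so $\delta\le3\delta_n$, and the credible radius is at most $4\delta_n$.

Hence, for each $\eta>0$, the inflated ball lies within $c_\eta\epsilon_n$ of $\psi(f_0)$ with $P_{f_0}$-probability tending to one. By Lemma S2, its average coverage of the random alternative is at most $2\eta+o(1)$. ∎
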